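\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\tE{\widetilde{\mathrm E}}
\def\R{\mathbb{R}}
\def\F{{\cal F}}
\def\eps{\varepsilon}
\newcommand{\noi}{\noindent}

\begin{document}

\title{The moment index of the long memory GQARCH model\\ under strong smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the generalized quadratic ARCH model $r_t=\zeta_t\sigma_t$,
$\sigma_t^2=\gamma\sigma_{t-1}^2+(1-\gamma)\{c^2+(a+\sum_{j\ge1}b_jr_{t-j})^2\}$, with standardized
i.i.d.\ $\zeta_t$, $a^2+c^2>0$, $\sum b_j^2<1$ and $b_j\sim\beta j^{d-1}$, $\beta>0$, $0<d<1/2$.
Let $\kappa(\gamma)$ be the supremum of the orders of the finite moments of $\sigma_t$.
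If $\E\exp(\ell|\zeta_0|^{2-4d})<\infty$ for every $\ell>0$, we prove that
$\kappa(\gamma)\sim\kappa_*(1-\gamma)^{2d-1}$ as $\gamma\to1$, the other parameters being fixed.
The constant $\kappa_*$ is explicit and does not depend on the law of $\zeta_0$.
The exponent $2-4d$ cannot be lowered: for Weibull-type innovations of shape $\tau\le2-4d$,
$\kappa(\gamma)$ is of order $(1-\gamma)^{-\tau/2}$. For Gaussian innovations we also obtain a
necessary moment condition valid for every $\gamma$. Its numerical evaluation shows that the GQARCH
model fitted to the S\&P 500 by Grublyt\.e and \v Skarnulis has infinite fourth moment.
\end{abstract}

\section{Introduction}

Grublyt\.e and \v Skarnulis \cite{gs} introduced the Generalized Quadratic ARCH (GQARCH) model,
which we write as
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad
\sigma_t^2=\gamma\sigma_{t-1}^2+(1-\gamma)(c^2+Y_t^2),\qquad
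Y_t=a+\sum_{j=1}^\infty b_jr_{t-j}.
\end{equation}
Here $\{\zeta_t\}$ are i.i.d.\ with zero mean and unit variance, and $0\le\gamma<1$. The parameters
$a,c,b_j$ of \cite{gs} are ours multiplied by $\sqrt{1-\gamma}$. The case $\gamma=0$ is due to
Doukhan et al.\ \cite{dgs} and extends the LARCH model of \cite{rob}, \cite{grs}. Throughout we assume
\begin{equation}\label{ass}
a^2+c^2>0,\qquad B:=\sum_{j=1}^\infty b_j^2<1,\qquad
b_j\sim\beta j^{d-1}\quad(\beta>0,\ 0<d<1/2).
\end{equation}
In the form \eqref{model}, $\gamma$ is purely a smoothing parameter. It does not affect the variance
$\E r_t^2=(a^2+c^2)/(1-B)$. When $a\ne0$ and $\E r_t^4<\infty$, it does not affect the asymptotics
${\rm cov}(r_0^2,r_t^2)\sim{\rm const}\cdot t^{2d-1}$ either, constant included (\cite{gs}, Thm.~6).

The parameter $\gamma$ was introduced in \cite{gs} to damp the peaks of volatility, and simulations
there show that it does. We ask how large this effect is in the tail: how many finite moments does
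smoothing produce? Let $\kappa(\gamma)$ be the supremum of those $p$ for which $\E\sigma_t^p<\infty$.
We show that if $\E\exp(\ell|\zeta_0|^{2-4d})<\infty$ for all $\ell>0$, for instance if $\zeta_0$ is
Gaussian or bounded, then
\begin{equation}\label{main}
\kappa(\gamma)\sim\frac{\kappa_*}{(1-\gamma)^{1-2d}}\quad(\gamma\to1),\qquad
\kappa_*:=\frac{(1-B)^{2d}}{\beta^2\,\Gamma(d)^2\,(4d)^{2d}\,(1-2d)^{1-2d}}.
\end{equation}
For comparison, the Gaussian GARCH(1,1) model corresponds to $a=0$, $b_1^2=B$ and $b_j=0$, $j\ge2$.
Its index is the positive root of $\E(\gamma+(1-\gamma)B\zeta_0^2)^{\kappa/2}=1$, see \cite{kes},
\cite{gol}, \cite{ms}, and is of order $(1-\gamma)^{-1}$. So long memory makes smoothing less
effective, by a power of $1-\gamma$.

The moment conditions known for \eqref{model} and for the LARCH model are of Rosenthal type
(\cite{dgs}, \cite{gs}, \cite{gss}) or combinatorial (\cite{grs}, \cite{glrs}, \cite{gs}). For $p>2$
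they are only sufficient, and they do not show that $\kappa(\gamma)\to\infty$, see
Remark~\ref{remold}. Maillard and Wintenberger \cite{mw} gave necessary conditions and sufficient
conditions for moments of random coefficient AR($\infty$) equations, which match at orders one and
two. They need nonnegative coefficients, whereas \eqref{model} involves a signed and nonsummable
moving average. The closest calculations we know are those of Blanc et al.\ \cite{bdb}, see also
\cite{abb} and \cite{ks}. They concern tail exponents of quadratic Hawkes models, continuous-time
relatives of \eqref{model}. The explicit exponents in \cite{bdb} are for exponential kernels, where
the model reduces to a low-dimensional diffusion. We know of no earlier sharp asymptotics of the moment index
under \eqref{ass}.

The paper is arranged as follows. Sec.~2 states the main result, Theorem~\ref{thm}, which also treats
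innovations too heavy-tailed for \eqref{main}. Sec.~3 bounds $\kappa(\gamma)$ from above by a change of
measure. Sec.~4 proves the matching lower bound by a drift inequality. Both methods are classical, as
is the representation of a power kernel as a mixture of exponentials, see e.g.\ \cite{cc}. The main new
ingredient is the Lyapunov function of Lemma~\ref{lyap}, which loses nothing in the constant.
Sec.~5 applies Sec.~3 to the model estimated in \cite{gs}.

\section{Stationary solution and moment index}

Denote
$$
\eps:=1-\gamma,\qquad \bar B:=1-B,\qquad b(z):=\sum_{j\ge1}b_jz^j,\qquad
\|\xi\|_p:=\E^{1/p}|\xi|^p,
$$
and let $\F_t$ be the sigma-field generated by $\zeta_s$, $s\le t$. By (\cite{gs}, Prop.~3 and
Thm.~4), the condition $B<1$ implies that \eqref{model} has a unique stationary $L^2$-solution. For this
solution $r_t$ is $\F_t$-measurable, $\sigma_t\ge0$ and $Y_t$ are $\F_{t-1}$-measurable, and the
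series for $Y_t$ converges in $L^2$.

\begin{defn}
The moment index of the stationary $L^2$-solution is
$\kappa(\gamma):=\sup\{p>0:\E\sigma_0^p<\infty\}$.
\end{defn}

Equivalently, $\kappa(\gamma)=\liminf_{x\to\infty}\{-\log\P(\sigma_0>x)/\log x\}$. It is therefore the
tail index whenever the tail is regularly varying. We neither use nor prove regular variation. Below,
$\asymp$ means that the ratio of the two sides stays between two positive constants.

\begin{theo}\label{thm}
Assume \eqref{ass}, and let $\gamma\to1$ with $a,c,\{b_j\}$ and the law of $\zeta_0$ fixed.

\smallskip
\noi (i) For every standardized law of $\zeta_0$, \ $\limsup\,(1-\gamma)^{1-2d}\kappa(\gamma)\le\kappa_*$.

\smallskip
\noi (ii) If $\E\exp(\ell|\zeta_0|^{2-4d})<\infty$ for all $\ell>0$, then
$(1-\gamma)^{1-2d}\kappa(\gamma)\to\kappa_*$.

\smallskip
\noi (iii) If $-\log\P(|\zeta_0|>x)\asymp x^\tau$ $(x\to\infty)$ for some $0<\tau\le2-4d$, then
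$\kappa(\gamma)\asymp(1-\gamma)^{-\tau/2}$.
\end{theo}

The proof is completed at the end of Sec.~4. The constant enters it through the formula
\begin{equation}\label{var}
\kappa_*=\min_{\rho>0}\frac{(2\rho+\bar B)\rho^{2d-1}}{2\beta^2\Gamma(d)^2},
\end{equation}
in which the minimum is attained at $\rho=(1-2d)\bar B/(4d)$.

\begin{rem}{\rm
Formula \eqref{var} has a heuristic explanation. Suppose that the innovations have a small mean $m$ over
a long period. Then $\sigma_t$ grows like $e^{\rho\eps t}$, where
$m^2\beta^2\Gamma(d)^2(\rho\eps)^{-2d}=2\rho+\bar B$. Such a trend costs $m^2/2$ in log-probability
per step, that is, $m^2/(2\rho\eps)$ per unit of $\log\sigma_t$. Minimizing over $\rho$ gives
$\kappa_*\eps^{2d-1}$. Part (ii) says that no other scenario is asymptotically cheaper than a constant
trend. In part (iii), large individual shocks compete with it. For Laplace innovations, for example,
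$\kappa(\gamma)\asymp\eps^{-1/2}$ if $d\le1/4$, while \eqref{main} holds if $d>1/4$.}
\end{rem}

\begin{rem}\label{remold}{\rm
In our parametrization, the sufficient conditions for $\E|r_t|^p<\infty$ in (\cite{gs}, Thms.~4 and~5) are
$$
K_p\,\E|\zeta_0|^p\,B^{p/2}<1\quad(p\ge2),\qquad
\sum_{i=2}^p\binom pi|\E\zeta_0^i|\,\eps^{i/2}\sum_{j\ge1}|b_j|^i<\eps^{p/2}\quad(p\mbox{ even}),
$$
where $K_p$ is the Rosenthal constant. The first does not involve $\gamma$. The second requires
$\binom p2B<\eps^{p/2-1}$ and so fails for all $p\ge4$ when $\gamma$ is near 1. By contrast, for
innovations as in (ii) or (iii), any given moment is finite for $\gamma$ near 1, however close $B$ is to 1.
This covers the fourth moment assumed in the long memory theorem of \cite{gs} and the fifth moment
assumed for asymptotic normality of the quasi-maximum likelihood estimator in \cite{gss}.}
\end{rem}

Let $\{r_t^0,\sigma_t^0\}$ satisfy \eqref{model} for $t\ge1$, with $r_t^0=\sigma_t^0=0$ for $t\le0$.
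Part (ii) of the next lemma is the device used in the proof of Thm.~5 in \cite{gs}.

\begin{lem}\label{basic}
Let $p\ge2$.

\smallskip
\noi (i) If $\E\sigma_0^p<\infty$, then $\sqrt\eps\,\|\zeta_0\|_p\max_j|b_j|\le2$. In particular,
$\E\sigma_0^p$ and $\E|r_0|^p$ are finite or infinite together.

\smallskip
\noi (ii) If $\sup_t\E(\sigma_t^0)^p<\infty$, then $\E\sigma_0^p<\infty$.
\end{lem}

\noi{\it Proof.} (i) We have $b_jr_{t-j}=\E[Y_t|\F_{t-j}]-\E[Y_t|\F_{t-j-1}]$ and
$\sqrt\eps|Y_t|\le\sigma_t$. Hence $\sqrt\eps|b_j|\,\|\zeta_0\|_p\|\sigma_0\|_p\le2\|\sigma_0\|_p$,
where $\|\sigma_0\|_p>0$.

\smallskip
\noi(ii) Note that $\sigma_t$ is the Euclidean norm of
$(\sqrt\gamma\sigma_{t-1},\sqrt\eps c,\sqrt\eps Y_t)$. By the triangle inequality and orthogonality,
$\Delta_t:=\E(\sigma_t-\sigma_t^0)^2$ satisfies
$\Delta_t\le\gamma\Delta_{t-1}+\eps\sum_jb_j^2\Delta_{t-j}$ for $t\ge1$. By induction $\Delta_t$ is
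bounded, and then $\limsup\Delta_t\le(\gamma+\eps B)\limsup\Delta_t$. So $\Delta_t\to0$ and
$\sigma_t^0\to\sigma_0$ in law. Fatou's lemma gives the claim. \hfill$\Box$

\section{Necessary conditions}

In this section we assume $a\ge0$. This is no restriction, because changing the signs of
$\zeta_t,r_t$ and $a$ leaves $\sigma_t$ unchanged.

Let $f\ge0$ satisfy $\E f(\zeta_0)=1$ and $\E f^2(\zeta_0)<\infty$, and put $m:=\E\zeta_0f(\zeta_0)$.
For $\F_t$-measurable $\xi$ define $\tE\xi:=\E[\xi\prod_{s=1}^tf(\zeta_s)]$. Under $\tE$ the innovations
are still independent. They have mean $m$ for $s\ge1$ and keep their law for $s\le0$. Put
$$
u_t:=\tE\sigma_t>0,\qquad S(z):=\sum_{t\ge1}z^tu_t,\quad0<z<1.
$$
With $p'=p/(p-1)$, H\"older's inequality gives $u_t\le\|f(\zeta_0)\|_{p'}^t\|\sigma_0\|_p$. Therefore
\begin{equation}\label{holder}
\E\sigma_0^p<\infty\quad\mbox{and}\quad z\|f(\zeta_0)\|_{p'}<1\qquad\mbox{imply}\qquad S(z)<\infty.
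\end{equation}
Moreover, $\tE Y_t=a+m\sum_{s=1}^{t-1}b_{t-s}u_s$. So if $S(z)<\infty$, then
\begin{equation}\label{gen}
\sum_{t\ge1}z^t\,\tE Y_t\ge m\,b(z)S(z),\qquad \sum_{t\ge1}z^tu_{t-j}\ge z^jS(z)\quad(j\ge0).
\end{equation}

\begin{prop}\label{gauss}
Let $\zeta_0$ be standard normal, $0\le\gamma<1$ and $p\ge2$. If $\E\sigma_0^p<\infty$, then
\begin{equation}\label{nec}
\gamma z^2+2(p-1)(1-\gamma)\,b(z)^2\log(1/z)\le1\qquad\mbox{for all }0<z<1.
\end{equation}
\end{prop}

\noi{\it Proof.} Take $f(x)=e^{mx-m^2/2}$, where $mb(z)\ge0$ and $m^2<2(p-1)\log(1/z)$. Since
$\log\|f(\zeta_0)\|_{p'}=m^2/(2(p-1))$, \eqref{holder} gives $S(z)<\infty$. For $0\le\theta\le\pi/2$,
$$
\sigma_t\ge\sqrt\gamma\,\sigma_{t-1}\cos\theta+\sqrt\eps\,Y_t\sin\theta.
$$
Apply $\tE$, multiply by $z^t$ and sum over $t\ge1$. By \eqref{gen},
$1\ge\sqrt\gamma z\cos\theta+\sqrt\eps\,mb(z)\sin\theta$. Maximizing over $\theta$ yields
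$\gamma z^2+\eps m^2b(z)^2\le1$. Now let $m^2$ increase to its bound. \hfill$\Box$

\medskip

This argument ignores the fluctuations of $Y_t$ around its mean, and as $\gamma\to1$ it gives
\eqref{var} with $1$ in place of $\bar B$. To account for them we replace the angle $\theta$ by a
random variable.

\begin{prop}\label{upper}
For every standardized law of $\zeta_0$, \ $\limsup_{\gamma\to1}\eps^{1-2d}\kappa(\gamma)\le\kappa_*$.
\end{prop}

\noi{\it Proof.} Fix $\rho>0$ and $0<\eta<1$. Choose $N$ with $B^{(N)}:=\sum_{j\le N}b_j^2\ge B-\eta$.
By truncating, centering and rescaling $\zeta_0$, choose a bounded function $\phi$ with
$$
\E\phi(\zeta_0)=0,\qquad\E\zeta_0\phi(\zeta_0)=1,\qquad\E\phi^2(\zeta_0)\le1+\eta.
$$
Put $y:=(2\rho+\bar B+3\eta)^{1/2}$, $z:=e^{-\rho\eps}$, $m:=y/b(z)$ and $f:=1+m\phi$. By \eqref{ass},
$b(z)\sim\beta\Gamma(d)(\rho\eps)^{-d}$. Hence $m\to0+$, and $f>0$ for small $\eps$. In this proof $C$ does
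not depend on $\eps$ or $t$.

We claim that $S(z)=\infty$ for all small $\eps$. Consider the bounded variables
$$
\xi_t:=y+\sum_{j=1}^Nb_j\big(\phi(\zeta_{t-j})-\tE\phi(\zeta_{t-j})\big).
$$
We have $2\sigma_t(\sigma_t-\sqrt\gamma\sigma_{t-1})\ge\sigma_t^2-\gamma\sigma_{t-1}^2\ge\eps Y_t^2$
and $Y_t^2\ge2\xi_t\sigma_tY_t-\xi_t^2\sigma_t^2$. Thus
\begin{equation}\label{lin}
(2/\eps)(\sigma_t-\sqrt\gamma\,\sigma_{t-1})\ge2\xi_tY_t-\xi_t^2\sigma_t,
\end{equation}
both sides being zero if $\sigma_t=0$.

Let $\underline\sigma_t:=\gamma^{N/2}\sigma_{t-N}$. For $0\le j\le N$ we have
$\underline\sigma_t\le\sigma_{t-j}\le\gamma^{-N/2}\sigma_t$, so that
$$
\tE|\sigma_{t-j}-\underline\sigma_t|\le\Delta_t:=\gamma^{-N/2}u_t-\gamma^{N/2}u_{t-N}.
$$
Under $\tE$, the vector $(\zeta_{t-1},\dots,\zeta_{t-N})$ is independent of $\underline\sigma_t$ and of
$a+\sum_{j>N}b_jr_{t-j}$. Also, $\zeta_{t-j}$ is independent of $\sigma_{t-j}-\underline\sigma_t$, and
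$\tE(\xi_t-y)\zeta_{t-j}=b_j(1+O(m))$ for $1\le j\le N$. Replacing $\sigma_t,\dots,\sigma_{t-N}$ by
$\underline\sigma_t$, we obtain
\begin{align*}
\tE\,\xi_t^2\sigma_t&\le\big(y^2+(1+\eta)B^{(N)}+Cm\big)u_t+C\Delta_t,\\
\tE(\xi_t-y)Y_t&\ge\big(B^{(N)}-Cm\big)u_t-C\Delta_t.
\end{align*}
Since $(1-\eta)B^{(N)}\ge B-2\eta$, \eqref{lin} gives
$$
(2/\eps)(u_t-\sqrt\gamma\,u_{t-1})\ge2y\,\tE Y_t+(B-2\eta-y^2-Cm)u_t-C\Delta_t.
$$
Suppose $S(z)<\infty$. Multiply by $z^t$, sum, use \eqref{gen} and divide by $S(z)$:
$$
(2/\eps)(1-\sqrt\gamma\,z)\ge y^2+B-2\eta-Cm-C(\gamma^{-N/2}-\gamma^{N/2}z^N).
$$
As $\eps\to0$, the left side tends to $1+2\rho$ and the right side to $1+2\rho+\eta$. This proves the claim.

Now let $p\ge2$ and $\E\sigma_0^p<\infty$. For $1<p'\le2$ and $|x|<1$, Taylor's formula gives
$(1+x)^{p'}\le1+p'x+\frac12p'(p'-1)x^2/(1-|x|)$. By the claim and \eqref{holder},
$$
\rho\eps\le\log\|f(\zeta_0)\|_{p'}\le\frac{(1+\eta)m^2}{2(p-1)(1-m\sup|\phi|)}.
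$$
Consequently,
$$
\limsup_{\gamma\to1}\eps^{1-2d}\kappa(\gamma)\le(1+\eta)
\frac{(2\rho+\bar B+3\eta)\rho^{2d-1}}{2\beta^2\Gamma(d)^2}.
$$
Let $\eta\to0$ and use \eqref{var}. \hfill$\Box$

\section{Sufficient conditions}

The main result of this section is the following.

\begin{prop}\label{lower}
Let $0<k<\kappa_*$ and $0<\tau\le2-4d$. There is $h>0$, depending only on $k,\tau,a,c$ and $\{b_j\}$,
with the following property. If $\E\exp(\ell|\zeta_0|^\tau)<\infty$ for some $\ell>0$, then for all
sufficiently small $\eps$,
\begin{equation}\label{pdef}
\E\sigma_0^p<\infty\qquad\mbox{for}\quad p:=\min\big(k\eps^{2d-1},\ h\ell\eps^{-\tau/2}\big).
\end{equation}
\end{prop}

The proof follows two quadratic quantities. One consists of $\sigma_t^2$ and the squared short-term
forecasts of $Y$. The other measures the trends of $\{r_t\}$ on the time scale $1/\eps$. We first
construct the function which combines them. Let
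$\nu_0(dx):=\beta\,\Gamma(1-d)^{-1}x^{-d}dx$ on $(0,\infty)$, so that
\begin{equation}\label{nu0}
\int e^{-tx}\nu_0(dx)=\beta t^{d-1},\qquad\int\frac{\nu_0(dx)}{x+\rho}=\beta\Gamma(d)\rho^{-d},
\qquad t,\rho>0.
\end{equation}

\begin{lem}\label{lyap}
Let $0<k<\kappa_*$. There exist $\lambda<1$, $\Lambda<\infty$ and a continuous function
$\omega:(0,\infty)\to(0,1]$ such that, for every measure $\nu\le\nu_0$ with compact support in
$(0,\infty)$, one can find a function $\Phi(u,v)$ on $[0,\infty)^2$ and a constant $C$ with the
following properties.

\smallskip
\noi(i) $\Phi$ is convex and homogeneous of degree one, $\Phi\ge u$ and $\Phi\ge v/C$. Away from the
origin its gradient $(\Phi_u,\Phi_v)$ is locally Lipschitz, $1/C\le\Phi_u\le C$ and $0\le\Phi_v\le C$.

\smallskip
\noi(ii) For $u>0$ and $Z\in L^2(\nu)$ put
\begin{equation}\label{quant}
v:=\int\frac{Z^2\omega}{\sqrt k}\,d\nu,\quad D:=\int\frac{xZ^2\omega}{\sqrt k}\,d\nu,\quad
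K:=\int Z\,d\nu,\quad K_\omega:=\int Z\omega\,d\nu,
\end{equation}
and $J:=\bar Bu\Phi_u+2D\Phi_v$, where $\Phi$ and its derivatives are taken at $(u,v)$. Then
\begin{equation}\label{key}
\Phi_uK^2+u\Phi_v^2K_\omega^2/\Phi\le\lambda J,\qquad\Phi\,\Phi_u\le\Lambda J.
\end{equation}
\end{lem}

It is essential below that $\lambda$ and $\Lambda$ do not depend on $\nu$.

\medskip

\noi{\it Proof.} Let $0<s_0<1$, to be chosen later. Put
$$
\omega(x):=\min(1,\sqrt x/s_0),\qquad\theta(s):=(s^2-s_0^2)_+,\quad0<s\le(1+s_0^2)^{1/2}.
$$
The map $s\mapsto z=(1-\theta(s))/s$ is a decreasing bijection onto $[0,\infty)$. Let $s(z)$ be its
inverse, and define
$$
\varphi(z):=\exp\int_0^zs(z')\,dz',\qquad\Psi(u,v):=u\,\varphi(v/u).
$$
For $z\ge1/s_0$ we have $s=1/z$. There $\varphi$ is linear and $\Psi$ is a positive multiple of $v$,
which also defines $\Psi$ at $u=0$. For $z<1/s_0$ we have $s'=-s^2/(1+s_0^2+s^2)$, so
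$\varphi''=(s^2+s')\varphi$ is nonnegative and bounded. With $s=s(v/u)$ and $\theta=\theta(s)$,
\begin{equation}\label{der}
u\Psi_u=\theta\Psi,\qquad u\Psi_v=s\Psi,\qquad sv=(1-\theta)u.
\end{equation}
Hence $\Psi$ has all the properties in (i), except that $\Psi_u\ge0$ vanishes for $v/u\ge1/s_0$.

Let $J_0:=\bar Bu\Psi_u+2D\Psi_v$. We show that for small $s_0$ there is $\lambda_0<1$ with
\begin{equation}\label{key0}
\Psi_uK^2+u\Psi_v^2K_\omega^2/\Psi\le\lambda_0J_0.
\end{equation}
By \eqref{der} this means $\theta K^2+s^2K_\omega^2\le\lambda_0(\bar B\theta u+2sD)$. The case $v=0$ is
trivial. If $v>0$, then $\theta<1$, and we define $\rho\ge0$ by $\theta=2\rho/(2\rho+\bar B)$. By \eqref{der},
$$
\bar B\theta u+2sD=2s(\rho v+D)=2sI/\sqrt k,\qquad I:=\int(x+\rho)Z^2\omega\,d\nu.
$$
The Cauchy--Schwarz inequality gives $\theta K^2+s^2K_\omega^2\le sI(A_1+A_2)$, where
$$
A_1:=\frac\theta s\int\frac{\nu_0(dx)}{(x+\rho)\omega(x)},\qquad
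A_2:=s\int\frac{\omega(x)\nu_0(dx)}{x+\rho},
$$
and $A_1:=0$ if $\theta=0$. For $\theta>0$, relations \eqref{nu0} and \eqref{var} show that
$\sqrt\theta\int(x+\rho)^{-1}\nu_0(dx)\le\kappa_*^{-1/2}$. In that case also
$s\ge\max(\sqrt\theta,s_0)$ and $\theta/\rho\le2/\bar B$. In all cases $s\le\sqrt\theta+s_0$. Therefore
\begin{align*}
A_1&\le\kappa_*^{-1/2}+\frac2{\bar B}\int_0^{s_0^2}x^{-1/2}\nu_0(dx)\le\kappa_*^{-1/2}+C's_0^{1-2d},\\
A_2&\le\kappa_*^{-1/2}+s_0\int_0^\infty\frac{\omega(x)}x\,\nu_0(dx)\le\kappa_*^{-1/2}+C's_0^{1-2d},
\end{align*}
where $C'$ depends only on $\beta,d,B$. So \eqref{key0} holds with
$\lambda_0:=\sqrt k\,(\kappa_*^{-1/2}+C's_0^{1-2d})$. Fix $s_0$ so that $\lambda_0<1$, and put
$\lambda:=(1+\lambda_0)/2$.

By Euler's identity $\Psi=u\Psi_u+v\Psi_v$, we have $J_0\ge c_1\Psi$ with
$c_1:=\min(\bar B,2\inf{\rm supp}\,\nu)$. Moreover, $K^2$ is at most a constant multiple of $v$, hence of
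$J_0$, with constants depending on $\nu$. So we can choose $0<c_2\le c_1$ such that always
$c_2K^2\le(\lambda-\lambda_0)J_0$. Define
$$
\Phi(u,v):=\Psi(u,v)+c_2u.
$$
Then (i) holds, $\Psi\le\Phi\le2\Psi$ and $J\ge J_0$. The first inequality in \eqref{key} follows from
\eqref{key0}. Finally, $\Psi\le\varphi(1/s_0)u$ wherever $\Psi_u\ne0$, so
$$
\Phi\,\Phi_u\le2\Psi\Psi_u+2c_2\Psi\le\big(2\varphi(1/s_0)/\bar B+2\big)J_0.
$$
This is the second inequality. \hfill$\Box$

\medskip

Property (i) implies that for ${\bf x},{\bf x}'\in[0,\infty)^2$ with ${\bf x}\ne0$,
\begin{equation}\label{taylor}
0\le\Phi({\bf x}')-\Phi({\bf x})-\nabla\Phi({\bf x})\cdot({\bf x}'-{\bf x})
\le C|{\bf x}'-{\bf x}|^2/\Phi({\bf x}).
\end{equation}
Indeed, by homogeneity we may take $|{\bf x}|=1$. The upper bound then follows from the Lipschitz
property of the gradient if $|{\bf x}'-{\bf x}|\le1/2$, and from its boundedness otherwise.

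\medskip

\noi{\it Proof of Proposition \ref{lower}.} By Lemma~\ref{basic}(ii) it is enough to bound the $p$th
moment of the solution started from zero, uniformly in $t$. We work with this solution and drop the
superscript $0$. It has finite moments of all orders at each time, and $\sigma_t>0$ for $t\ge1$. Put
$q:=p/2$. The value of $h$ is fixed in Step 3. Whatever it is, $q\to\infty$ and
$q\le k\eps^{2d-1}/2$, so $q\eps\to0$.

\medskip
\noi{\it Step 1: constants and state variables.} Take $\lambda,\Lambda,\omega$ from Lemma~\ref{lyap}
and let $C_b:=\sup_nn^{-d}\sum_{j\le n}|b_j|$. Choose $0<\eta<1/4$ and then $0<\delta\le\eta/4$ so that
\begin{equation}\label{eta}
(1+5\eta)\lambda+4\eta/\bar B\le1-3\eta,\qquad384\,kC_b^2\delta^{2d}\le\eta^2.
\end{equation}
Choose $C_\eta>0$ such that
\begin{equation}\label{Ceta}
(1+4\eta)(a+x+x')^2+2c^2\le(1+5\eta)x^2+C_\eta(1+x'^2),\qquad x,x'\in\R,
\end{equation}
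and put $\Lambda_1:=C_\eta\Lambda/\eta$ and $\vartheta:=(108\Lambda_1)^{-1/2}$. For $M>1$ let
$$
\nu(dx):=e^{-\delta x}{\bf1}_{[1/M,M]}(x)\nu_0(dx),\qquad n:=\lfloor\delta/\eps\rfloor,\qquad
g_j:=b_{n+j}-\eps^{1-d}\int e^{-\eps jx}\nu(dx).
$$
By \eqref{ass} and \eqref{nu0}, $|g_j|\le C\eps^{1-d}(\delta+\eps j)^{d-1}$ for $j\ge1$. Dominated
convergence gives
$$
\lim_{\eps\to0}\eps^{2d-1}\sum_{j\ge1}g_j^2
=\int_0^\infty\Big(\int_{x\notin[1/M,M]}e^{-(\delta+t)x}\nu_0(dx)\Big)^2dt,
$$
and the right side tends to zero as $M\to\infty$. We can therefore fix $M$ so that, for small $\eps$,
\begin{equation}\label{g}
p\sum_{j\ge1}g_j^2\le k\eps^{2d-1}\sum_{j\ge1}g_j^2\le\vartheta^2,\qquad\max_j|g_j|\le C\eps^{1-d}.
\end{equation}
Let $\Phi$ be the function of Lemma~\ref{lyap} for this $\nu$.

Since $2/(1+2d)>2-4d$, we can fix $0<\alpha<1-2d$ with $\tau_1:=2/(2-\alpha)>2-4d$. The numbers
$\tilde b_j:=|b_j|^{2/(1+\alpha)}$ are then summable. Define
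$$
\pi_j:=\frac1n+\frac{|b_j|}{\sum_{i\le n}|b_i|}+\frac{\tilde b_j}{\sum_{i\ge1}\tilde b_i}\quad(1\le j\le n),
\qquad w_j:=1+\eta+\eta\sum_{i<j}\pi_i\quad(1\le j\le n+1).
$$
Note that $1+\eta\le w_j\le1+4\eta\le2$. From now on $\eps$ is small. Constants $C$ may depend on all the
choices made so far, but not on $\eps,t,h,\ell$ or the law of $\zeta_0$. The $o(\cdot)$ and $O(\cdot)$
terms refer to $\eps\to0$. They are nonrandom and uniform in $t$.

For $t\ge0$ put
\begin{gather*}
F_{t,j}:=a+\sum_{s\le t}b_{t+j-s}r_s,\qquad Z_t(x):=\eps^{1-d}\sum_{s\le t}e^{-\eps x(t-s)}r_s,\qquad
R_t:=\sum_{s<t}g_{t-s}r_s,\\
U_t:=\sigma_t^2+\eps\sum_{j=1}^nw_jF_{t,j}^2,\qquad V_t:=k^{-1/2}\int Z_t^2\omega\,d\nu,\qquad
W_t:=\Phi(U_t,V_t).
\end{gather*}
Since $W_t\ge\sigma_t^2$, it suffices to show that $\sup_t\E W_t^q<\infty$.

\medskip
\noi{\it Step 2: the predictable part of a step.} Fix $t\ge1$. Write $f_j:=F_{t-1,j+1}$ and
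$Z(x):=e^{-\eps x}Z_{t-1}(x)$, so that
$$
f_0=Y_t,\qquad F_{t,j}=f_j+b_jr_t,\qquad Z_t=Z+\eps^{1-d}r_t.
$$
Let $u:=\sigma_t^2+\eps\sum_{j=1}^nw_jf_j^2$, and let $v,D,K,K_\omega,J$ be as in Lemma~\ref{lyap}(ii).
Thus $(u,v)$ is the value that $(U_t,V_t)$ would take if $\zeta_t=0$. Below, $\Phi,\Phi_u,\Phi_v$ are
evaluated at $(u,v)$. Observe that $f_n=a+K+R_t$. Put
$$
G:=\eps\eta\sum_{j=1}^n\pi_jf_j^2,\qquad y:=\frac{G\Phi_u}{2\Phi}.
$$
All these variables are $\F_{t-1}$-measurable. From $G\le3\eta u$, $u\Phi_u\le\Phi$, $\Phi_u\ge1/C$ and
$\pi_j\ge1/n$ we get
\begin{equation}\label{G}
0\le y\le1/2,\qquad G\le Cy\Phi,\qquad G\ge\frac\eta{2n}(u-\sigma_t^2)\ge2\eps(u-\sigma_t^2).
\end{equation}
By \eqref{model} and the definition of the weights,
$$
U_{t-1}-u=\frac\eps\gamma(\sigma_t^2-c^2-Y_t^2)+\eps w_1Y_t^2+G-\eps w_{n+1}f_n^2.
$$
For small $\eps$ we have $1/\gamma\le w_1\le2$. Then \eqref{G} and \eqref{Ceta} yield
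$$
U_{t-1}-u\ge G/2+\eps\big\{u-(1+5\eta)K^2-C_\eta(1+R_t^2)\big\}.
$$
Also $V_{t-1}-v=k^{-1/2}\int(e^{2\eps x}-1)Z^2\omega\,d\nu\ge2\eps D$. Since $\Phi$ is convex and
$u\Phi_u+2D\Phi_v=J+Bu\Phi_u$,
\begin{equation}\label{back}
W_{t-1}\ge(1+y)\Phi+\eps\big\{J+Bu\Phi_u-(1+5\eta)\Phi_uK^2-C_\eta\Phi_u(1+R_t^2)\big\}.
\end{equation}

\medskip
\noi{\it Step 3: the effect of $\zeta_t$.} Write $\E'$ for $\E[\,\cdot\,|\F_{t-1}]$, and let
$$
N_t:=(\E'W_t^q)^{1/q},\qquad H:=(1+4\eta)Bu\Phi_u+(1+2\eta)u\Phi_v^2K_\omega^2/\Phi.
$$
As $K_\omega^2\le Cv\le C\Phi$, we have $H\le C\Phi$. We shall prove that
\begin{equation}\label{forw}
N_t\le\big(1+y+o(\eps)\big)\Phi+\eps H,\qquad\mbox{in particular}\quad N_t\le2\Phi.
\end{equation}
With $L:=\sum_{j=1}^nw_jb_jf_j$ we can write
$$
(U_t-u)/\Phi=\xi_1\zeta_t+\psi_1\zeta_t^2,\qquad(V_t-v)/\Phi=\xi_2\zeta_t+\psi_2\zeta_t^2,
$$
where
$$
\xi_1:=\frac{2\eps\sigma_tL}\Phi,\qquad\xi_2:=\frac{2\eps^{1-d}\sigma_tK_\omega}{\sqrt k\,\Phi},\qquad
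0\le\psi_1\le\frac{(1+4\eta)\eps Bu}\Phi,\qquad0\le\psi_2\le C\eps^{2-2d}.
$$
We estimate $L$ in two ways, using the second and the third term of $\pi_j$. By the Cauchy--Schwarz and
H\"older inequalities, with all sums over $1\le j\le n$,
\begin{align*}
L^2&\le4\Big(\sum|b_j|\Big)\sum|b_j|f_j^2\le4C_b^2n^{2d}G/(\eps\eta),\\
L^2&\le4\Big(\sum\tilde b_j\Big)\sum\tilde b_j^\alpha f_j^2
\le C\Big(\sum\tilde b_jf_j^2\Big)^\alpha\Big(\sum f_j^2\Big)^{1-\alpha}\le CG^\alpha u^{1-\alpha}/\eps.
\end{align*}
Together with $\sigma_t^2\le u$, $u\Phi_u\le\Phi$, \eqref{eta} and \eqref{G}, these bounds give
\begin{equation}\label{xi1}
q\Phi_u^2\xi_1^2\le16kC_b^2\delta^{2d}y/\eta\le\eta y/24,\qquad\xi_1^2\le C\eps y^\alpha.
\end{equation}
Directly from the definition of $\xi_2$,
\begin{equation}\label{xi2}
\tfrac12q\,\xi_2^2\le\eps uK_\omega^2/\Phi^2,\qquad\xi_2^2\le C\eps^{2-2d}\le C\eps^{1+\alpha}.
\end{equation}

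Let $\chi:=W_t/\Phi-1\ge-1$. By \eqref{taylor}, $\chi=(\Phi_u\xi_1+\Phi_v\xi_2)\zeta_t+\chi_1$, where
\begin{equation}\label{chi1}
0\le\chi_1\le\Phi_u\psi_1\zeta_t^2+C(\xi_1^2+\eps^{2-2d})(1+\zeta_t^4)\le C\eps(1+\zeta_t^4).
\end{equation}
The first bound in \eqref{xi1} shows that $\xi_1^2\le Cy/q=o(1)y$. Hence
\begin{equation}\label{mean}
0\le\E'\chi\le(1+4\eta)\eps Bu\Phi_u/\Phi+o(1)y+o(\eps).
\end{equation}

We also need a bound for large $|\zeta_t|$. Put $X:=\sqrt\eps|\zeta_t|$. The function $\Phi$ is Lipschitz.
So the second bounds in \eqref{xi1} and \eqref{xi2}, and Young's inequality with exponents $2/\alpha$
and $\tau_1$, give
$$
|\chi|\le C(y+\eps)^{\alpha/2}X+CX^2\le(y+\eps)/4+C_1(X^{\tau_1}+X^2).
$$
It follows that
\begin{equation}\label{Theta}
(1+|\chi|)^q\le e^{qy/4}\,\Theta,\qquad\Theta:=e^{q\eps}\big(1+C_1(X^{\tau_1}+X^2)\big)^q.
\end{equation}
Since $\tau<\tau_1<2$, we may define $h>0$ by
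$$
1/h:=\sup_{x>0}x^{-\tau}\log\big(1+C_1(x^{\tau_1}+x^2)\big).
$$
By \eqref{pdef}, $\Theta\le2\exp(\ell|\zeta_t|^\tau/2)$. Moreover $\Theta\to1$ for each fixed value of
$\zeta_t$, because $q\eps^{\tau_1/2}\to0$. By dominated convergence, $\E\zeta_t^2\Theta\to1$ and
$\E(1+\zeta_t^8)\Theta=O(1)$. Now
$$
\chi^2\le(1+\eta)\Phi_v^2\xi_2^2\zeta_t^2+(4/\eta)\big(\Phi_u^2\xi_1^2\zeta_t^2+\chi_1^2\big).
$$
Using \eqref{xi1}--\eqref{chi1} and $q\eps^2=o(\eps)$, we obtain
\begin{equation}\label{second}
\tfrac12q\,\E'\chi^2\Theta\le(1+2\eta)\eps u\Phi_v^2K_\omega^2/\Phi^2+y/8+o(\eps).
\end{equation}
For $q\ge2$, Taylor's formula gives $(1+\chi)^q\le1+q\chi+\frac12q^2\chi^2(1+|\chi|)^q$. By
\eqref{mean}--\eqref{second},
$$
\E'(1+\chi)^q\le e^{qy/4}\big(1+q\E'\chi+\tfrac12q^2\E'\chi^2\Theta\big)
\le\exp\big\{q\big(y/2+\eps H/\Phi+o(\eps)\big)\big\}.
$$
Take the $q$th root and use $e^x\le1+x+x^2$ for $x\le1$, together with $y\le1/2$. This proves \eqref{forw}.

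\medskip
\noi{\it Step 4: the drift inequality.} Subtract \eqref{forw} from \eqref{back}. The terms $y\Phi$
cancel. We have $u\Phi_u\le J/\bar B$, and $\Phi\le CJ$ by the second inequality in \eqref{key}.
So \eqref{key} and \eqref{eta} give
\begin{align*}
W_{t-1}-N_t&\ge\eps\big\{J-4\eta u\Phi_u-(1+5\eta)\lambda J-C_\eta\Phi_u(1+R_t^2)-o(1)\Phi\big\}\\
&\ge\eps J\big\{3\eta-\eta\Lambda_1(1+R_t^2)/\Phi-o(1)\big\}.
\end{align*}
If $\Phi\ge\Lambda_1(1+R_t^2)$, then $W_{t-1}-N_t\ge\eta\eps J\ge c_0\eps N_t$, with $c_0>0$ independent of
$\eps$ and $t$. Otherwise $N_t\le2\Phi\le2\Lambda_1(1+R_t^2)$. In both cases
$$
(1+c_0\eps)N_t\le\max\big\{W_{t-1},\,3\Lambda_1(1+R_t^2)\big\}.
$$
Raising to the power $q$ and taking expectations,
\begin{equation}\label{drift}
(1+c_0\eps)\,\E W_t^q\le\E W_{t-1}^q+(6\Lambda_1)^q(1+\E|R_t|^p).
\end{equation}

\medskip
\noi{\it Step 5: the remainder $R_t$.} Fix $T\ge1$ and let $m_T:=\max_{0\le t\le T}\E W_t^q<\infty$.
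We claim that
\begin{equation}\label{R}
\E|R_t|^p\le(3\vartheta)^pm_T,\qquad1\le t\le T.
\end{equation}
Let $\tau_0:=\min(\tau,1)$. Then $\log(1+x)\le x^{\tau_0}/\tau_0$ for $x\ge0$, and
$p\eps^{(1-d)\tau_0}\to0$ by \eqref{pdef}. By \eqref{g} and dominated convergence, for small $\eps$,
$$
\sup_j\E\zeta_0^2\big(1+|g_j\zeta_0|/\vartheta\big)^p\le2.
$$
For $0\le s<t$ put $P_s:=\sum_{i\le s}g_{t-i}r_i$, so that $P_0=0$ and $P_{t-1}=R_t$. For $s\ge1$ put
$\bar P_s:=\max(|P_{s-1}|,\vartheta\sigma_s)$, which is $\F_{s-1}$-measurable. In the Taylor expansion of
$|P_s|^p$ around $P_{s-1}$ the linear term has mean zero, so
\begin{align*}
\E|P_s|^p-\E|P_{s-1}|^p
&\le\frac{p^2g_{t-s}^2}{2\vartheta^2}\,\E\Big[\bar P_s^p\,\zeta_s^2\big(1+|g_{t-s}\zeta_s|/\vartheta\big)^{p-2}\Big]\\
&\le\frac{p^2g_{t-s}^2}{\vartheta^2}\big(\E|P_{s-1}|^p+\vartheta^pm_T\big).
\end{align*}
Iteration gives $\E|R_t|^p\le\vartheta^pm_T\exp(p^2\vartheta^{-2}\sum_jg_j^2)$, and \eqref{R} follows
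from \eqref{g}.

Since $6\Lambda_1(3\vartheta)^2=1/2$, relations \eqref{drift} and \eqref{R} imply
$$
(1+c_0\eps)\,\E W_t^q\le(1+2^{-q})m_T+(6\Lambda_1)^q,\qquad1\le t\le T.
$$
By \eqref{pdef}, $q$ grows like a power of $1/\eps$, so $2^{-q}\le c_0\eps/2$ for small $\eps$. Considering
the time at which $m_T$ is attained, we conclude that
$$
m_T\le\max\big\{W_0^q,\ 2(6\Lambda_1)^q/(c_0\eps)\big\}.
$$
Here $W_0$ is nonrandom, and the bound does not depend on $T$. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{thm}.} Part (i) is Proposition~\ref{upper}.

\smallskip
\noi(ii) Let $k<\kappa_*$ and apply Proposition~\ref{lower} with $\tau=2-4d$ and $\ell=k/h$. It gives
$\kappa(\gamma)\ge k\eps^{2d-1}$ for small $\eps$. Let $k\to\kappa_*$ and use (i).

\smallskip
\noi(iii) The assumption implies $\E\exp(\ell|\zeta_0|^\tau)<\infty$ for some $\ell>0$. As
$\tau/2\le1-2d$, Proposition~\ref{lower} gives $\kappa(\gamma)\ge\min(k,h\ell)\eps^{-\tau/2}$ for small $\eps$.
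In the other direction, for large $p$ and a constant $C$ depending on the law of $\zeta_0$,
$$
\|\zeta_0\|_p\ge p^{1/\tau}\,\P(|\zeta_0|>p^{1/\tau})^{1/p}\ge e^{-C}p^{1/\tau}.
$$
Lemma~\ref{basic}(i) now yields $\kappa(\gamma)=O(\eps^{-\tau/2})$. \hfill$\Box$

\section{A numerical example}

Theorem~\ref{thm} is asymptotic and comes with no error bound at a given $\gamma$.
Proposition~\ref{gauss}, however, applies to any $\gamma$. Consider the process (Q2) of (\cite{gs}, sec.~5),
estimated from daily S\&P 500 returns for 2010--2014. It has standard normal innovations and, in our notation,
$$
\gamma=0.7735,\qquad\sqrt{1-\gamma}\;b_j=0.2394\,j^{d-1},\qquad d=0.2393.
$$
Here $B\approx0.64$, so the variance is finite. Take $z=e^{-0.036}$. The function $x^{d-1}z^x$ is convex
in $x>0$, so the trapezoidal rule gives
$$
\sum_{j\ge1}j^{d-1}z^j\ge\sum_{j=1}^9j^{d-1}z^j+\tfrac12\,10^{d-1}z^{10}+\int_{10}^\infty x^{d-1}z^x\,dx.
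$$
To three decimals the terms on the right are $3.123$, $0.061$ and $1.620$, and their sum exceeds $4.80$.
Also $\gamma z^2>0.7197$. Condition \eqref{nec} then gives
$$
\kappa(\gamma)\le1+\frac{1-0.7197}{0.072\,(0.2394\cdot4.80)^2}<3.95.
$$
Thus (Q2) has infinite fourth moment. The reported parameter value lies outside the moment assumptions
of both the long memory theorem (\cite{gs}, Thm.~6) and the asymptotic normality theorem
(\cite{gss}, Thm.~4.1(ii)). This is a statement about the fitted model and takes no account of
estimation error.

\end{document}
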